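# Fixed Designs Are Near-Optimal for Active Context Selection in Linear and Kernel Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study simple regret in contextual bandits with $n$ actions, where the mean reward is linear in known features or lies in the unit ball of a reproducing kernel Hilbert space. The learner may choose the context in a given fraction of the rounds. For every feature map, context distribution and budget, we prove upper and lower bounds on the minimax regret in terms of an optimal design problem. They match up to factors depending only on $n$, and the lower bound holds against all adaptive policies.

We also determine, up to universal constants, the largest factor by which adaptive context selection can improve on a design fixed in advance. It is $\Theta(\log^{3/2}n)$ for long horizons and $\Theta(\sqrt{n/\log n})$ over all horizons. Neither factor depends on the dimension, the kernel or the number of contexts. In particular, with two actions a fixed design is optimal up to a universal constant in every problem and at every horizon. The main tool is a decoupling inequality for maximizing a Gaussian field from adaptive linear measurements.

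## 1 Introduction

An experimenter who wants a personalized treatment rule can often decide whom to recruit. Two questions follow. How much does targeted recruitment help? And can it be planned in advance, or must it react to the outcomes?

Shahverdikondori, Etesami and Kiyavash [SEK26] answer both questions when the contexts are unrelated. For a context distribution $\mathbf p$, the passive rate is $\sqrt{n/T}\sum_x\sqrt{p_x}$ and the active rate is $\sqrt{n/T}\,\|\mathbf p\|_{2/3}$. The active rate is attained by history-free context selection. Their analysis treats each context as a separate bandit.

In applications there are usually too many contexts to learn one at a time, and they are tied together through features or a kernel. Each sample then informs many decisions. A lower bound needs one prior that is hard in many correlated contexts at once. That prior must also remain hard when the learner redirects its samples toward the comparisons that turn out to matter.

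For linear rewards, Brunskill, Karmarkar and Li [BKL26] give a distribution-dependent upper bound for active selection. The lower bound they match is a worst case over problems. For a single context, Maiti, Xu and Jamieson [MXJ26] show that a Gaussian width governs fixed designs, and that adaptivity can gain a power of the dimension when the action set is infinite. These results do not determine the minimax rate of a given contextual problem, or say whether such gains are possible with few actions and many contexts. Appendix A discusses further work.

**Contributions.**

- We prove a lower bound for all adaptive policies, for every feature map, context distribution, budget and horizon (Theorem 3.2). For long horizons, a fixed design matches it up to $O(\log^{3/2}n)$ (Theorem 3.3). This determines the gain of active over passive sampling in every linear problem, up to the same factor.
- We show that the order $\log^{3/2}n$ is exact. On an explicit problem, adaptive context selection improves on every history-free policy by this factor (Theorem 3.4).
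- We treat arbitrary horizons, as kernel models require. A fixed design remains optimal up to a function of $n$ (Theorem 4.1). For fully active sampling, the largest gain from adaptivity is of order exactly $\sqrt{n/\log n}$ (Theorem 4.2).

## 2 Problem Setup

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\preceq$ for the semidefinite order and $g$ for a standard Gaussian vector. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

A *problem* consists of a distribution $\mathbf p$ with full support on $[k]$ and features $\phi(x,a)\in\mathbb R^d$, for contexts $x\in[k]$ and actions $a\in[n]$, where $n\ge2$. Both are known. The features span $\mathbb R^d$ and have norm at most one. The unknown parameter satisfies $\|\theta\|\le1$. Since $k$ and $d$ are arbitrary, this covers the unit ball of every kernel bounded by one on a finite set of context–action pairs.

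In each of $T$ rounds, the learner either chooses the context $x_t$ (an *active* round) or receives $x_t\sim\mathbf p$ (a *passive* round). It then chooses $a_t$ and observes
$$Y_t=\langle\phi_t,\theta\rangle+\text{independent }N(0,1)\text{ noise},\qquad \phi_t=\phi(x_t,a_t).$$
At most $\alpha T$ rounds may be active, where $\alpha\in[0,1]$ and $\alpha T$ is an integer. At the end, the learner recommends an action $\hat a(x)$ for each context. Define
$$h_x(\theta)=\max_a\langle\phi(x,a),\theta\rangle,\qquad h=\sum_xp_xh_x.$$
The simple regret of a policy $\pi$ is
$$\mathrm{SR}(\pi,\theta)=h(\theta)-\mathbb E\sum_xp_x\langle\phi(x,\hat a(x)),\theta\rangle .$$
We exclude the trivial problems in which every context has only one distinct feature.

### 2.1 Policy Classes

An *adaptive* policy is unrestricted. A policy is *history-free* if its sequence of contexts can be generated before any reward is seen. Its actions may depend on rewards, and its randomization may be correlated across rounds. A policy is *static* if both its contexts and its actions can be generated before any reward is seen.

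We denote the values of $\inf_\pi\sup_{\|\theta\|\le1}\mathrm{SR}(\pi,\theta)$ over the three classes by
$$R^{\rm ad}_\alpha(T)\le R^{\rm hf}_\alpha(T)\le R^{\rm st}_\alpha(T).$$

### 2.2 Design Values

Let $Q_\alpha$ be the set of distributions $q$ on $[k]\times[n]$ whose context marginal satisfies $q(x)\ge(1-\alpha)p_x$. Put
$$\Sigma_q=\sum_{x,a}q(x,a)\phi(x,a)\phi(x,a)^\top,\qquad S=\sum_{t\le T}\phi_t\phi_t^\top .$$
The expected sampling proportions of any policy lie in $Q_\alpha$.

Conversely, a static policy can *sample from* any $q\in Q_\alpha$. It plays $(1-\alpha)T$ passive rounds, draws the remaining contexts from $(q(x)-(1-\alpha)p_x)/\alpha$, and always draws the action from $q(\cdot\mid x_t)$. The rounds are then independent, and $\mathbb ES=T\Sigma_q$.

For $P\succeq0$, define the width $W(P)=\mathbb E\,h(P^{1/2}g)$. Our two design values are
$$w_\alpha=\inf_{q\in Q_\alpha,\ \Sigma_q\succ0}W(\Sigma_q^{-1}),\qquad 
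G_\alpha(T)=\sup_{C\succ0,\ \operatorname{tr}C\le1}\ \min_{q\in Q_\alpha}W\big((C^{-1}+T\Sigma_q)^{-1}\big).$$
Let $\lambda_\alpha=\max_{q\in Q_\alpha}\lambda_{\min}(\Sigma_q)>0$. We call the horizon *long* if $T\lambda_\alpha\ge d+16\log(dT)$.

## 3 Long Horizons

We first bound the regret of adaptive policies from below and match the bound with a static policy. We then show that the remaining factor is necessary, and compare active with passive sampling. Full proofs are in Appendix B.

### 3.1 Near-Optimality of Static Policies

For $P\succ0$, let $H(P)$ be the Hessian at zero of the smooth convex function $y\mapsto\mathbb Eh(y+P^{1/2}g)$. Set $K=128\pi\log(2n)$.

**Lemma 3.1 (Decoupling Inequality).** *Run any adaptive policy with $\theta\sim N(0,P)$, and let $M$ be the covariance matrix of the final posterior mean. Then*
$$\mathbb E\,\mathrm{SR}(\pi,\theta)+\operatorname{tr}\big(H(P)M\big)\ \ge\ \frac{2W(P)}{K}.$$

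**Proof sketch.** Replace the learned part of $\theta$ by fresh Gaussian noise with covariance equal to the prior covariance minus the posterior covariance. The resulting vector $\theta'$ is independent of the data. The actions that are optimal for $\theta'$ have expected regret exactly $\operatorname{tr}(H(P)M)$ under $\theta$.

A perturbation argument shows that any action with small expected regret is close to the optimal one in feature space. If both terms on the left were small, the learner's recommendation would therefore be close to the maximizer for an independent parameter. This is impossible. ∎

The matrix $H(P)$ is deterministic, so the lemma sees the policy only through an average. The first-order condition of the design problem controls that average.

**Theorem 3.2 (Lower Bound for Adaptive Policies).** *For every problem, budget and horizon,*
$$R^{\rm ad}_\alpha(T)\ge\frac{G_\alpha(T)}{2K^{3/2}}.$$

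**Algorithm 1 (Static Width Design).**

1. Choose $q_0,q_1\in Q_\alpha$ with $\lambda_{\min}(\Sigma_{q_0})=\lambda_\alpha$ and $W(\Sigma_{q_1}^{-1})\le1.1\,w_\alpha$.
2. Sample from $(q_0+q_1)/2$ for $T$ rounds.
3. Recommend greedily with respect to a least-squares estimate of $\theta$.

**Theorem 3.3 (Minimax Rate for Long Horizons).** *For every problem, budget and long horizon,*
$$\frac{w_\alpha}{\sqrt T\,\log^{3/2}n}\ \lesssim\ R^{\rm ad}_\alpha(T)\ \le\ R^{\rm st}_\alpha(T)\ \le\ \frac{7w_\alpha}{\sqrt T}.$$
*Algorithm 1 attains the upper bound.*

### 3.2 Gap Between Adaptive and History-Free Policies

In an ordinary $n$-armed bandit, adaptivity improves on uniform sampling by a factor of order $\sqrt{\log n}$. With shared structure, the whole factor in Theorem 3.3 can occur.

**Theorem 3.4 (Adaptivity Gap for Long Horizons).** *Taking suprema over all problems with $n$ actions and all long horizons,*
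$$\sup\frac{R_1^{\rm hf}(T)}{R_1^{\rm ad}(T)}\ \asymp\ \sup\frac{R_1^{\rm st}(T)}{R_1^{\rm ad}(T)}\ \asymp\ \log^{3/2}n .$$

**Proof sketch.** Each context offers a random subset of a common pool of options, and the subset sizes are spread evenly over about $\log n$ scales. A history-free policy can be forced to lose $\sqrt{n\log n/T}$ at all scales at once. A halving algorithm loses only $O(\sqrt{n/T})$ *summed* over the scales. ∎

### 3.3 Gap Between Active and Passive Policies

Since $\lambda_\alpha\ge\lambda_0$, a horizon that is long for passive sampling is long for every budget. Theorem 3.3 therefore gives the following.

**Corollary 3.5 (Value of an Active Budget).** *If $T$ is long for $\alpha=0$, then $R_0^{\rm ad}(T)/R_\alpha^{\rm ad}(T)$ equals $w_0/w_\alpha$ up to a factor $O(\log^{3/2}n)$ in either direction.*

For unrelated contexts, where $\phi(x,a)=e_{x,a}$, we have
$$w_0\asymp\sqrt{n\log n}\sum_x\sqrt{p_x},\qquad w_1\asymp\sqrt{n\log n}\,\|\mathbf p\|_{2/3}.$$
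These are the rates of [SEK26], up to a logarithmic factor in $n$.

Apart from regularization, the guarantee of [BKL26] is governed by $\sqrt{\mathcal C}$, where
$$\mathcal C=\inf_q\sum_xp_x\max_a\phi(x,a)^\top\Sigma_q^{-1}\phi(x,a).$$
The Gaussian maximal inequality gives $w_1\le\sqrt{2\mathcal C\log n}$. For unrelated contexts, $\sqrt{\mathcal C}=\sqrt n\sum_x\sqrt{p_x}$. Already for $n=2$, this can exceed $w_1$ by a factor of order $k^{1/4}$.

## 4 Arbitrary Horizons

In a kernel model the dimension may far exceed $T$, so the horizon need not be long. The norm constraint then matters, and $G_\alpha(T)$ replaces $w_\alpha/\sqrt T$.

**Theorem 4.1 (Minimax Rate at Every Horizon).** *For every problem, budget and horizon,*
$$\frac{G_\alpha(T)}{\log^{3/2}n}\ \lesssim\ R^{\rm ad}_\alpha(T)\ \le\ R^{\rm st}_\alpha(T)\ \lesssim\ \sqrt{\frac n{\log n}}\;G_\alpha(T).$$

For two actions, put $v_x=\phi(x,1)-\phi(x,2)$. The theorem then reads
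$$R^{\rm ad}_\alpha(T)\asymp R^{\rm st}_\alpha(T)\asymp\sup_{C\succ0,\ \operatorname{tr}C\le1}\ \min_{q\in Q_\alpha}\sum_xp_x\sqrt{v_x^\top(C^{-1}+T\Sigma_q)^{-1}v_x}.$$

A bounded parameter can be large in only a few orthogonal subspaces. An adaptive policy may locate these subspaces long before it can estimate the parameter within them. This makes the adaptivity gap larger than it is for long horizons.

**Theorem 4.2 (Adaptivity Gap over All Horizons).** *Taking suprema over all problems with $n$ actions and all horizons,*
$$\sup\frac{R_1^{\rm hf}(T)}{R_1^{\rm ad}(T)}\ \asymp\ \sup\frac{R_1^{\rm st}(T)}{R_1^{\rm ad}(T)}\ \asymp\ \sqrt{\frac n{\log n}} .$$

The upper bound is stronger than the ratio of the two bounds in Theorem 4.1. Its proof builds a prior and a static design together, from one fixed point.

## 5 Conclusion

In linear and kernel contextual bandits, an optimal design problem determines the value of choosing contexts, up to factors that depend only on the number of actions. The worst-case cost of planning a fully active experiment in advance is of order $\log^{3/2}n$ for long horizons and $\sqrt{n/\log n}$ in general.

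We assumed Gaussian noise and a known context distribution, and did not study the cost of computing the designs. The exact dependence on $n$ of the adaptivity gap under passive sampling remains open.

## References

- [BKL26] E. Brunskill, I. Karmarkar, Z. Li. Active learning for stochastic contextual linear bandits. AISTATS 2026. arXiv:2605.24803.
- [BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- [BSS12] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
- [Cha14] S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.
- [DEZ15] J. Ding, R. Eldan, A. Zhai. On multiple peaks and moderate deviations for the supremum of a Gaussian field. *Ann. Probab.*, 2015.
- [EMM02] E. Even-Dar, S. Mannor, Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. COLT 2002.
- [JN18] A. Juditsky, A. Nemirovski. Near-optimality of linear recovery from indirect observations. *Math. Stat. Learn.*, 2018.
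- [KJKJ20] J. Katz-Samuels, L. Jain, Z. Karnin, K. Jamieson. An empirical process approach to the union bound. NeurIPS 2020.
- [LRN+22] Z. Li, L. Ratliff, H. Nassif, K. Jamieson, L. Jain. Instance-optimal PAC algorithms for contextual bandits. NeurIPS 2022.
- [LS20] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge, 2020.
- [MS26] C. Ma, J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
- [MXJ26] A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663.
- [OSSS05] R. O'Donnell, M. Saks, O. Schramm, R. Servedio. Every decision tree has an influential variable. FOCS 2005.
- [SEK26] M. Shahverdikondori, J. Etesami, N. Kiyavash. Active context selection improves simple regret in contextual bandits. arXiv:2605.20040.
- [TJ89] N. Tomczak-Jaegermann. *Banach–Mazur Distances and Finite-Dimensional Operator Ideals*. Longman, 1989.
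- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- [ZDLB21] A. Zanette, K. Dong, J. Lee, E. Brunskill. Design of experiments for stochastic contextual linear bandits. NeurIPS 2021.

# Appendix

Appendix A discusses related results and the origins of our techniques. Appendix B contains the proofs.

## A Further Discussion on Related Work

**Design for bandits.** With passive contexts, reward-independent designs attain the worst-case linear rate up to logarithms [ZDLB21]. Guarantees that depend on the reward instance appear in [LRN+22]. Our bounds are worst-case in $\theta$ and specific to $(\phi,\mathbf p)$. Ma and Scarlett [MS26] prove lower bounds for general kernels, for cumulative regret without contexts.

**Gaussian width.** Designs that minimize a Gaussian width are due to [KJKJ20], and the upper bound in Theorem 3.3 is a direct contextual version of the argument used there and in [MXJ26]. The width lower bound of [MXJ26] applies to fixed designs, and they obtain nearly matching adaptive bounds for particular action sets.

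**Techniques.**

- Resampling what an algorithm has learned is the idea behind the OSSS inequality [OSSS05]. Lemma 3.1 applies it to noisy linear measurements.
- Near-maximizers of Gaussian fields are studied through perturbations in [Cha14, DEZ15].
- The halving schedule in Lemma B.2 is modeled on median elimination [EMM02].
- Linear estimation for a quadratic upper bound on the loss is used in [JN18].
- Lemma B.3 is a form of the classical bound on the Gaussian cotype constant of $\ell_\infty^n$; see [TJ89].
- Lemma B.5 uses the barrier method of [BSS12].
- Estimating block norms before focusing on a block is the mechanism of the separation in [MXJ26]. The example for Theorem 4.2 adds hashing to keep the number of actions small.

## B Omitted Proofs

Besides the inequalities of Fano and Pinsker and Kakutani's fixed point theorem, we use the following results.

- **Poincaré** [BLM13]. If $F$ is $L$-Lipschitz, then $\operatorname{Var}F(g)\le L^2$.
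- **Sudakov** [BLM13]. If a finite set $U$ is $\delta$-separated, then $\delta\sqrt{\log|U|}\le c_S\,\mathbb E\max_{u\in U}\langle u,g\rangle$, where $c_S$ is universal.
- **Matrix Chernoff** [Tro12]. If $0\preceq Z_t\preceq bI_d$ are independent and $\sum_t\mathbb EZ_t=I$, then $\sum_tZ_t\succeq I/2$ with probability at least $1-de^{-1/(8b)}$.
- **MOSS** [LS20, Theorem 9.1 and Section 33.1]. For $m$ arms with unit Gaussian noise and means in $[-1,1]$, an algorithm using $t\ge m$ samples returns an arm with expected gap at most $41\sqrt{m/t}$.

Define the seminorms $\rho_x(y)=h_x(y)+h_x(-y)$ and $\rho=\sum_xp_x\rho_x$. By Jensen's inequality, $W$ is nonnegative and monotone in the semidefinite order. Also $W(tP)=\sqrt t\,W(P)$ and $\mathbb E\rho(P^{1/2}g)=2W(P)$.

Any recommendation has regret at most $\rho(\theta)$. The greedy recommendation for an estimate $\hat\theta$ has regret at most $\rho(\hat\theta-\theta)$.

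**Lemma B.1 (Domination and Truncation).**

(a) *If $yy^\top\preceq P$, then $\rho(y)\le\sqrt{2\pi}\,W(P)$.*

(b) *If $\operatorname{tr}P\le\tau$, then every policy satisfies*
$$\sup_{\|\theta\|\le1}\mathrm{SR}(\pi,\theta)\ge\mathbb E_{\theta\sim N(0,P)}\mathrm{SR}(\pi,\theta)-4e^{-1/(8\tau)}W(P).$$

*Proof.* Part (a) follows from $W(yy^\top)=\rho(y)/\sqrt{2\pi}$ and monotonicity.

By (a), the map $u\mapsto\rho(P^{1/2}u)$ is $\sqrt{2\pi}W(P)$-Lipschitz. Poincaré's inequality gives $\mathbb E\rho(\theta)^2\le(4+2\pi)W(P)^2$. Diagonalizing $P$ and using Jensen's inequality gives $\mathbb Ee^{\|\theta\|^2/(4\tau)}\le\sqrt2$, so $\mathbb P(\|\theta\|>1)\le\sqrt2e^{-1/(4\tau)}$. Applying Cauchy–Schwarz to $\mathbb E[\rho(\theta)\mathbf 1\{\|\theta\|>1\}]$ proves (b). ∎

We also record the form of the posterior. Let $\theta\sim N(0,P)$, and let $\mathcal F$ contain the data and the policy's internal randomness. The sampling decisions contribute no factor involving $\theta$ to the likelihood. Hence the posterior is $N(\bar\theta,\hat P)$ with $\hat P=(P^{-1}+S)^{-1}$.

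Let $\bar q\in Q_\alpha$ be the sampling proportions averaged over the prior. The law of total variance and the inequality $P-\hat P\preceq PSP$ give
$$\mathbb E\bar\theta=0,\qquad M=\mathbb E\bar\theta\bar\theta^\top=\mathbb E[P-\hat P]\preceq TP\Sigma_{\bar q}P.\tag{1}$$

Finally, differentiating the Gaussian density and using the homogeneity of $h$ gives
$$H(P)=\mathbb E[\nabla h(\theta)\theta^\top]P^{-1}\succeq0,\qquad \operatorname{tr}(H(P)P)=W(P),\qquad \nabla W(P)=\tfrac12H(P).\tag{2}$$

### B.1 Proofs of Section 3

#### B.1.1 Proof of Lemma 3.1

Replacing $\theta$ by $P^{-1/2}\theta$ and $\phi$ by $P^{1/2}\phi$ leaves all three terms unchanged. This proof does not use the bound on the features, so we may assume $P=I$. Each term is a $\mathbf p$-average over contexts, so it suffices to treat one context $x$.

Let $V=\{\phi(x,a):a\in[n]\}$, and let $v(\theta)\in V$ be the almost surely unique maximizer of $\langle v,\theta\rangle$. Put
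$$w=\mathbb Eh_x(\theta),\qquad H_x=\mathbb E\,v(\theta)\theta^\top.$$
If $|V|=1$, all terms vanish, so assume $|V|\ge2$. For fixed $u,v$ we have $\mathbb E\max(\langle u,g\rangle,\langle v,g\rangle)=\|u-v\|/\sqrt{2\pi}$. In particular, $\operatorname{diam}V\le\sqrt{2\pi}\,w$.

**Step 1: small regret implies small distance.** Let $u\in V$ be any random vector defined jointly with $\theta$, and let $r(u)=w-\mathbb E\langle u,\theta\rangle\ge0$. Take $g$ independent of $(u,\theta)$. For $t>0$,
$$h_x(\theta+tg)\ge\langle u,\theta\rangle+t\max\big(\langle u,g\rangle,\langle v(\theta),g\rangle\big).$$
The left side has mean $w\sqrt{1+t^2}\le w+wt^2/2$. Therefore
$$\frac{\mathbb E\|u-v(\theta)\|}{\sqrt{2\pi}}\le \frac{r(u)}t+\frac{wt}2.$$
Optimizing over $t$ gives
$$\mathbb E\|u-v(\theta)\|\le\sqrt{4\pi w\,r(u)}.\tag{3}$$

**Step 2: no fixed action is close to the maximizer.** Fix $u\in V$, and set
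$$b=\sqrt{2\log(2n)},\qquad Z=\max_{v\in V\setminus\{u\}}\frac{\langle v-u,\theta\rangle}{\|v-u\|}.$$
Since $Z$ is a maximum of at most $n$ standard normals,
$$\mathbb E(Z-b)_+\le \frac{ne^{-b^2/2}}{\sqrt{2\pi}}=\frac1{2\sqrt{2\pi}}.$$
It follows that
$$w=\mathbb E\langle v(\theta)-u,\theta\rangle\le b\,\mathbb E\|v(\theta)-u\|+\operatorname{diam}(V)\,\mathbb E(Z-b)_+\le b\,\mathbb E\|v(\theta)-u\|+\frac w2 .$$
Thus
$$\mathbb E\|v(\theta)-u\|\ge \frac w{2b}.\tag{4}$$

**Step 3: resampling.** Write $\theta=\bar\theta+\xi$. Given $\mathcal F$, we have $\xi\sim N(0,\hat P)$ with $\hat P\preceq I$. Given $\mathcal F$, draw $\xi'\sim N(0,I-\hat P)$ independently of $\xi$, and set $\theta'=\xi+\xi'$.

The conditional law of $\theta'$ is always $N(0,I)$, so $\theta'$ is independent of $\mathcal F$. Gaussian conditioning gives $\mathbb E[\xi\mid\mathcal F,\theta']=\hat P\theta'$. Since $\bar\theta$ and $\hat P$ are $\mathcal F$-measurable, (1) yields
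$$\mathbb E\langle v(\theta'),\theta\rangle=\mathbb E\langle v(\theta'),\bar\theta+\hat P\theta'\rangle=\mathbb E\langle v(\theta'),(I-M)\theta'\rangle=w-\operatorname{tr}(H_xM).$$
Hence $r(v(\theta'))=\operatorname{tr}(H_xM)$.

**Step 4: conclusion.** The recommendation $\hat v=\phi(x,\hat a(x))$ is $\mathcal F$-measurable, and so is independent of $\theta'$. Apply (4) to $\theta'$ conditionally on $\hat v$. Then use the triangle inequality through $v(\theta)$, and apply (3) twice:
$$\frac w{2b}\le\mathbb E\|\hat v-v(\theta')\|\le\sqrt{4\pi w}\Big(\sqrt{r(\hat v)}+\sqrt{\operatorname{tr}(H_xM)}\Big).$$
Squaring gives $r(\hat v)+\operatorname{tr}(H_xM)\ge w/(32\pi b^2)=2w/K$. Averaging over $x$ completes the proof. ∎

#### B.1.2 Proof of Theorem 3.2

Fix $C\succ0$ with $\operatorname{tr}C\le1$. Let $q^*$ minimize $W((C^{-1}+T\Sigma_q)^{-1})$ over $Q_\alpha$, and set
$$P=K^{-1}(C^{-1}+T\Sigma_{q^*})^{-1},\qquad H=H(P).$$
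By scaling, $q^*$ also minimizes $W((KC^{-1}+KT\Sigma_q)^{-1})$. The set $Q_\alpha$ is convex, so the derivative at $q^*$ toward any $q\in Q_\alpha$ is nonnegative. By (2) and $KT\Sigma_{q^*}\preceq P^{-1}$, this gives
$$\operatorname{tr}(HP\Sigma_qP)\le\operatorname{tr}(HP\Sigma_{q^*}P)\le\frac{W(P)}{KT}.$$

Run any policy under the prior $N(0,P)$. By (1), $\operatorname{tr}(HM)\le W(P)/K$. Lemma 3.1 then shows that the Bayes regret is at least $W(P)/K$.

We have $\operatorname{tr}P\le1/K$ and $4e^{-K/8}\le1/(2K)$. By Lemma B.1(b),
$$R_\alpha^{\rm ad}(T)\ge\frac{W(P)}{2K}=\frac{W((C^{-1}+T\Sigma_{q^*})^{-1})}{2K^{3/2}}.$$
Take the supremum over $C$. ∎

#### B.1.3 Proof of Theorem 3.3

For the lower bound, take $C=I/d$. Since $T\lambda_\alpha\ge d$, every $q\in Q_\alpha$ satisfies $dI+T\Sigma_q\preceq2T\Sigma_{(q+q_0)/2}$. Hence $G_\alpha(T)\ge w_\alpha/\sqrt{2T}$, and Theorem 3.2 applies.

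For the upper bound, let $q=(q_0+q_1)/2$. The vectors $(T\Sigma_q)^{-1/2}\phi_t$ have squared norm at most $2/(T\lambda_\alpha)$. By the matrix Chernoff bound,
$$S\succeq \tfrac T2\Sigma_q\succeq \tfrac T4\Sigma_{q_1}$$
except with probability $de^{-T\lambda_\alpha/16}\le1/T$.

Given such a design, the least-squares error is $N(0,S^{-1})$, so the regret is at most $2W(S^{-1})\le4.4w_\alpha/\sqrt T$. On the exceptional event it is at most $\rho(\theta)\le\sqrt{2\pi}W(I)\le\sqrt{2\pi}w_\alpha$, because every design matrix $\Sigma_q$ is at most $I$. The total is below $7w_\alpha/\sqrt T$. ∎

#### B.1.4 Proof of Theorem 3.4

The upper bound follows from Theorem 3.3. The example for the lower bound needs a ranking algorithm. Write $\operatorname{har}(j)=\sum_{r\le j}1/r$, with $\operatorname{har}(0)=0$.

**Lemma B.2 (Harmonic Ranking).** *Consider $m=2^L\ge2$ groups of $m$ arms, with means $\theta_{ij}\in[-1,1]$ and unit Gaussian noise. Let $\mu_i=\max_j\theta_{ij}$, and let $\omega^*$ order the groups by decreasing $\mu_i$. For $T\ge24m^2$, an adaptive algorithm uses at most $T$ samples and returns an ordering $\omega$ and one arm $j(i)$ in each group, such that*
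$$\mathbb E\sum_{r=1}^m\frac{\mu_{\omega^*(r)}-\theta_{\omega(r),j(\omega(r))}}{r}\lesssim\frac m{\sqrt T}.$$

*Proof.* **Scoring a group.** Given an integer $N\ge1$, put $\sigma=N^{-1/2}$. Run MOSS in group $i$ three times independently, with $mN$ samples each time. Estimate the mean of each returned arm from $N$ fresh samples. The score $s_i$ is the largest of the three estimates. The representative $j(i)$ is the first returned arm, whose expected gap is at most $41\sigma$.

Let $e_i=s_i-\mu_i$. Then $e_i\le\sigma\gamma_i$, where $\gamma_i$ is the maximum of the three standardized estimation errors. Markov's inequality and independence give, for $t>0$ and $z\in\mathbb R$,
$$\mathbb P(e_i\le-\sigma t)\le(42/t)^3,\qquad \mathbb P(e_i>\sigma z)\ge\tfrac12\mathbb P\big(N(0,1)>z+82\big).$$
Hence $\mathbb Ee_i^2\lesssim\sigma^2$. Taking the better of the two bounds, we obtain a universal function $f$ with $\mathbb P(e_i>\sigma z)\ge f(z)$ and
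$$\log\frac1{f(z)}\lesssim1+z_+^2,\qquad\int_{-\infty}^z\log\frac1{f(u)}\,du\lesssim1+z_+^3.\tag{5}$$

**The algorithm.** In stage $\ell=0,\dots,L-1$, there are $a=m2^{-\ell}$ remaining groups. Score each with $N=\lfloor2^{\ell/2}T/(24m^2)\rfloor$. The better half survive. The others receive ranks $a/2+1,\dots,a$ in score order. The last survivor receives rank one, and every group keeps its latest representative.

The total cost is at most $\frac T4\sum_\ell2^{-\ell/2}\le T$. In stage $\ell$ we have $\sigma\lesssim2^{-\ell/4}m/\sqrt T$. It therefore suffices to charge an expected loss of $O(\sigma)$ to each stage. We condition on the earlier stages throughout.

Representatives finalized in a stage have weight $1/r\le2/a$. Their gaps contribute at most $(2/a)\cdot a\cdot41\sigma$ in expectation.

For the ordering, let $\omega_\ell$ list the groups remaining at the start of stage $\ell$ in their true order, followed by the eliminated groups at their assigned ranks. Then $\omega_0=\omega^*$ and $\omega_L=\omega$. We must bound the expectation of
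$$\sum_{r\le a}\frac{\mu_{\omega_\ell(r)}-\mu_{\omega_{\ell+1}(r)}}r.\tag{6}$$
Put $b=\max(1,a/8)$ and $\mathcal E=b^{-1}\sum_i|e_i|$, where the sum is over the remaining groups. Then $\mathbb E\mathcal E^2\lesssim\sigma^2$. Split the weights in (6) as
$$1/r=\min(1/r,1/b)+(1/r-1/b)_+.$$

**The first part.** These weights are nonincreasing and at most $1/b$. The score order maximizes the weighted sum of scores, so it loses at most $2\mathcal E$ against the true order. Sorting the survivors correctly can only help. This part therefore has expectation $O(\sigma)$.

**The second part.** It vanishes when $b=1$, so assume $a=8b$. Let $\mu_{(r)}\ge\mu'_{(r)}$ be the $r$th largest values among the remaining groups and among the survivors. Let $\nu_y\ge\nu'_y$ count the values above $y$ in these two sets. The second part is at most
$$\sum_{r\le b}\frac{\mu_{(r)}-\mu'_{(r)}}r=\int_{\mathbb R}\big[\operatorname{har}(\nu_y\wedge b)-\operatorname{har}(\nu_y'\wedge b)\big]\,dy.\tag{7}$$

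Let $\mathcal B$ consist of the best $2b$ remaining groups, and put $y_0=\mu_{(2b)}$. Let $\zeta$ be the $2b$th largest $\gamma_i$ among the other $6b$ groups. It is independent of the scores in $\mathcal B$, and
$$\mathbb E\zeta_+^4\le\frac1{2b}\sum_{i\notin\mathcal B}\mathbb E(\gamma_i)_+^4\lesssim1.$$
Fewer than $2b$ groups outside $\mathcal B$ score above $y_0+\sigma\zeta$. Since $4b$ groups survive, every group scoring above this threshold survives.

*Levels $y\ge y_0$.* All groups counted by $\nu_y$ lie in $\mathcal B$. Given $\zeta$, the count $\nu'_y$ therefore stochastically dominates $\mathrm{Bin}(\nu_y,\beta)$, where $\beta=f(\zeta-(y-y_0)/\sigma)$. The identity $\operatorname{har}(j)=\int_0^1(1-(1-t)^j)\,dt/t$ gives
$$\operatorname{har}(\nu)-\mathbb E\operatorname{har}(\mathrm{Bin}(\nu,\beta))=\int_\beta^1\frac{1-(1-t)^\nu}t\,dt\le\log\frac1\beta .$$
The integrand in (7) is at most $\operatorname{har}(\nu_y)-\operatorname{har}(\nu'_y)$. By (5), these levels contribute $O(\sigma\,\mathbb E[1+\zeta_+^3])=O(\sigma)$ in expectation.

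*Levels $y<y_0$.* Let $\nu'$ be the number of survivors in $\mathcal B$. The integrand is at most
$$U=\operatorname{har}(2b)-\operatorname{har}(\nu')\le1+\log\frac{2b+1}{\nu'+1}.$$
Given $\zeta$, the count $\nu'$ dominates $\mathrm{Bin}(2b,f(\zeta))$. Since $\mathbb E\frac{\nu+1}{\mathrm{Bin}(\nu,\beta)+1}\le1/\beta$, we get $\mathbb E[e^U\mid\zeta]\le e/f(\zeta)$. Markov's inequality and (5) then give $\mathbb EU^2\lesssim1+\mathbb E\zeta_+^4\lesssim1$.

The integrand vanishes for $y<\mu'_{(b)}$. If $\mu'_{(b)}<y_0$, then at least $b$ members of $\mathcal B$ were eliminated, and at least $b$ survivors have value at most $\mu'_{(b)}$. Form $b$ disjoint pairs $(i,i')$ with one group of each kind. In each pair the survivor has the higher or equal score, so $y_0-\mu'_{(b)}\le|e_i|+|e_{i'}|$. Averaging over the pairs gives $y_0-\mu'_{(b)}\le\mathcal E$.

These levels thus contribute at most $\mathbb E[\mathcal EU]\lesssim\sigma$, by Cauchy–Schwarz. ∎

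**The example.** Duplicating actions changes no minimax value, and the ratios in the theorem are at least one. We may therefore assume $n=m^2$ with $m=2^L\ge4$. Let $d=n$, index the coordinates by $(i,j)\in[m]^2$, and put $\eta=1/m$. There are two kinds of contexts, each with total mass $1/2$.

- There is one *probe* context for each coordinate $(i,j)$, all of equal mass. Every action in it has feature $e_{ij}$.
- There is one *decision* context for each nonempty $Z\subseteq[m]$, with conditional probability $\big(\operatorname{har}(m)\,|Z|\binom m{|Z|}\big)^{-1}$. Its features are $\eta e_{ij}$ for $i\in Z$ and $j\in[m]$, repeated to fill $n$ actions.

We take $T$ sufficiently large. In particular, the horizon is long.

**Adaptive policies.** For any fixed ordering of $[m]$, the first member of a random $Z$ has rank $r$ with probability
$$\frac1{\operatorname{har}(m)}\sum_s\frac{\binom{m-r}{s-1}}{s\binom ms}=\frac1{\operatorname{har}(m)}\int_0^1\sum_s\binom{m-r}{s-1}t^{s-1}(1-t)^{m-s}\,dt=\frac1{r\operatorname{har}(m)}.$$
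Run the algorithm of Lemma B.2 on the probes. In context $Z$, recommend the representative of the first-ranked member of $Z$. The regret is exactly $\eta/(2\operatorname{har}(m))$ times the expectation in that lemma. Hence
$$R_1^{\rm ad}(T)\lesssim\frac{\eta}{\log n}\sqrt{\frac nT}.\tag{8}$$

**History-free policies.** Put $\delta^2=n\log m/(4T)$. Draw a uniform permutation $\varsigma$ of $[m]$ and independent uniform indices $J_1,\dots,J_m\in[m]$. Set
$$\theta_{ij}=\delta\big(2\varsigma(i)+\mathbf 1\{j=J_i\}\big).$$
For large $T$ we have $\|\theta\|\le1$. In context $Z$, let $i^*$ maximize $\varsigma$ over $Z$. Every feature other than $\eta e_{i^*J_{i^*}}$ loses at least $\eta\delta$.

Let $T_i$ be the expected number of visits to the probes of group $i$. For a history-free policy, it does not depend on $\theta$. Condition on $\varsigma$ and on $(J_{i'})_{i'\ne i}$, and compare with the parameter in which the indicator term of group $i$ is removed. By the chain rule, the Kullback–Leibler divergence of the data from this reference, averaged over $J_i$, is at most
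$$D_i=\frac{\delta^2}2\Big(\frac{T_i}m+\eta^2T\Big).$$
By Fano's inequality, any guess of $J_i$ fails with probability at least $1-(D_i+\log2)/\log m$.

When $Z$ and $\varsigma$ are random, $i^*$ is uniform on $[m]$. Thus $\mathbb ED_{i^*}\le\delta^2T/n=\frac14\log m$, and the average failure probability is at least $1/4$. Therefore
$$R_1^{\rm hf}(T)\ge\frac{\eta\delta}8\gtrsim\eta\sqrt{\frac{n\log n}T}.$$
Dividing by (8) proves the theorem. ∎

### B.2 Proofs of Section 4

We bound the loss by a quadratic form. Define
$$\mathcal A=\{A\succeq0:\rho(y)^2\le y^\top Ay\text{ for all }y\},\qquad\Psi(P)^2=\inf_{A\in\mathcal A}\operatorname{tr}(AP).$$
The set $\mathcal A$ is closed and convex, and it contains $4I$.

**Lemma B.3 (Quadratic Majorant).** *There is $\kappa\asymp\sqrt{n/\log n}$, depending only on $n$, such that $\Psi(P)\le\kappa W(P)$ for all $P\succ0$.*

*Proof.* Change variables so that $P=I$. Consider a context $x$ with feature set $V$ and width $W_x=\mathbb Eh_x(g)>0$. Contexts of width zero have $\rho_x=0$ and can be omitted.

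Let $U\subseteq V$ be a maximal $\delta$-separated set, with $\delta=c_SW_x\sqrt{2/\log n}$. Sudakov's inequality gives $|U|\le\sqrt n$. Fix $v_0\in V$, and choose $u(v)\in U$ within distance $\delta$ of each $v\in V$. Set
$$A_x=8\sum_{u\in U}(u-v_0)(u-v_0)^\top+8\sum_{v\in V}(v-u(v))(v-u(v))^\top.$$
Then $\rho_x(y)^2\le4\max_v\langle v-v_0,y\rangle^2\le y^\top A_xy$. Since $\operatorname{diam}V\le\sqrt{2\pi}W_x$,
$$\operatorname{tr}A_x\le16\pi\sqrt n\,W_x^2+8n\delta^2\le\kappa^2W_x^2$$
for a suitable $\kappa\asymp\sqrt{n/\log n}$. By Cauchy–Schwarz, $A=W(I)\sum_xp_xA_x/W_x$ lies in $\mathcal A$. Its trace is at most $\kappa^2W(I)^2$. ∎

**Lemma B.4 (Equilibrium Design).** *For every $\alpha$ and every $s>0$, there exist $q\in Q_\alpha$, $A\in\mathcal A$ and $C\succ0$ with $\operatorname{tr}C\le1$, such that $P=(C^{-1}+s\Sigma_q)^{-1}$ satisfies:*

(i) $\operatorname{tr}(AP)=\Psi(P)^2$;

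(ii) $s\operatorname{tr}(AP\Sigma_{q'}P)\le\Psi(P)^2$ *for all* $q'\in Q_\alpha$;

(iii) $\|A^{1/2}PC^{-1}\theta\|^2\le2\Psi(P)^2$ *for all* $\|\theta\|\le1$.

*Proof.* Consider the compact convex sets
$$\mathcal A_0=\{A\in\mathcal A:\operatorname{tr}A\le4(2d+s)\},\qquad Q_\alpha,\qquad\mathcal C_0=\{C\succeq I/(2d):\operatorname{tr}C\le1\}.$$
Given $(A,q,C)$ in their product, form $P$ and $B=C^{-1}PAPC^{-1}$. Map this point to the set of triples $(A',q',C')$ in the product such that

- $A'$ minimizes $\operatorname{tr}(A'P)$,
- $q'$ maximizes $\operatorname{tr}(AP\Sigma_{q'}P)$, and
- $C'$ maximizes $\operatorname{tr}(BC')$.

The objectives are linear in the primed variables and jointly continuous. The map therefore has nonempty convex values and a closed graph, and Kakutani's theorem gives a fixed point.

We have $P\succeq I/(2d+s)$ and $\operatorname{tr}P\le1$. Any $A'\in\mathcal A\setminus\mathcal A_0$ thus has $\operatorname{tr}(A'P)>4$, which is worse than $4I\in\mathcal A_0$. This proves (i).

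Part (ii) follows from the maximality of $q$ and from $sP\Sigma_qP\preceq P$.

For (iii), compare $C$ with $I/(2d)+\theta\theta^\top/2\in\mathcal C_0$. This gives
$$\theta^\top B\theta\le2\operatorname{tr}(BC)=2\operatorname{tr}(APC^{-1}P)\le2\operatorname{tr}(AP).\qquad∎$$

#### B.2.1 Proof of Theorem 4.1

The lower bound is Theorem 3.2. For the upper bound, apply Lemma B.4 with $s=T$. Sample from $q$, and recommend greedily for $\hat\theta=P\sum_t\phi_tY_t$.

The bias of $\hat\theta$ is $-PC^{-1}\theta$. The rounds are independent and $\mathbb E[Y_t^2\mid\phi_t]\le2$, so its covariance is at most $2TP\Sigma_qP\preceq2P$. By (i) and (iii), $\mathbb E\rho(\hat\theta-\theta)^2\le4\Psi(P)^2$. Hence $R_\alpha^{\rm st}(T)\le2\Psi(P)$.

It remains to compare $\Psi(P)$ with $G_\alpha(T)$. Fix $q'\in Q_\alpha$, and put
$$P_1=\big(P^{-1}+\tfrac T4\Sigma_{q'}\big)^{-1},\qquad P_2=P-P_1\preceq\tfrac T4P\Sigma_{q'}P.$$
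By (ii), $\operatorname{tr}(AP_2)\le\Psi(P)^2/4$.

Let $A_1\in\mathcal A$. The decomposition $y=P_1P^{-1}y+P_2P^{-1}y$ shows that
$$2P^{-1}(P_1A_1P_1+P_2AP_2)P^{-1}\in\mathcal A .$$
Since $0\preceq P_i\preceq P$, we have $P_iP^{-1}P_i\preceq P_i$. Therefore
$$\Psi(P)^2\le2\operatorname{tr}(A_1P_1)+\Psi(P)^2/2.$$
Minimizing over $A_1$ gives $\Psi(P)\le2\Psi(P_1)\le2\kappa W(P_1)$.

Finally, $P_1\preceq4(C^{-1}+T\Sigma_{q'})^{-1}$. As $q'$ was arbitrary, $\Psi(P)\le4\kappa G_\alpha(T)$. We conclude that $R_\alpha^{\rm st}(T)\le8\kappa G_\alpha(T)$. ∎

#### B.2.2 Proof of Theorem 4.2

**Lemma B.5 (Rounding).** *For every $q\in Q_1$, there are $T$ context–action pairs, with repetitions allowed, such that $I+S\succeq T\Sigma_q/3$.*

*Proof.* Write $\Sigma=\Sigma_q$ and $B_t=I+\sum_{u\le t}\phi_u\phi_u^\top-t\Sigma/3$. We maintain $B_t\succ0$ and $\operatorname{tr}(\Sigma B_t^{-1})\le1$. Both hold at $t=0$.

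Let $\lambda_i\in[0,1]$ be the eigenvalues of $\Sigma B_t^{-1}$, and put $B=B_t-\Sigma/3\succ0$. The eigenvalues of $\Sigma B^{-1}$ are $\beta_i=\lambda_i/(1-\lambda_i/3)$. They satisfy
$$\sum_i\beta_i\le\tfrac32,\qquad\sum_i(\beta_i-\lambda_i)\le\tfrac13\sum_i\beta_i^2.$$
By the Sherman–Morrison formula, adding $\phi\phi^\top$ to $B$ lowers $\operatorname{tr}(\Sigma B^{-1})$ by
$$\frac{\phi^\top B^{-1}\Sigma B^{-1}\phi}{1+\phi^\top B^{-1}\phi}.$$
Under $q$, the numerator has mean $\sum_i\beta_i^2$ and the denominator has mean at most $5/2$. Some feature therefore lowers the trace by at least $\frac25\sum_i\beta_i^2$. Choosing it as $\phi_{t+1}$ preserves the invariant. ∎

**Upper bound on the gap.** Apply Lemma B.4 with $\alpha=1$ and $s=\kappa^2T$. We show that
$$R_1^{\rm ad}(T)\ge W(P)/10\qquad\text{and}\qquad R_1^{\rm st}(T)\le10\kappa W(P).\tag{9}$$

For the first inequality, use the prior $N(0,P/25)$. The expected optimal value is $W(P)/5$. By (1), Lemma B.4(ii) and Lemma B.3,
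$$\operatorname{tr}(AM)\le\frac{\Psi(P)^2}{625\kappa^2}\le\frac{W(P)^2}{625}.$$
Jensen's inequality gives $\mathbb Eh(-\bar\theta)\ge0$. The expected value of the recommendation is thus at most
$$\mathbb Eh(\bar\theta)\le\mathbb E\rho(\bar\theta)\le\sqrt{\operatorname{tr}(AM)}\le W(P)/25.$$
By Lemma B.1(b), the worst-case regret is at least $(\frac15-\frac1{25}-\frac45e^{-25/8})W(P)\ge W(P)/10$.

For the second inequality, use the design of Lemma B.5. Define
$$\tilde\theta=(I+S)^{-1}\sum_t\phi_tY_t,\qquad J=sP\Sigma_q=I-PC^{-1},\qquad\hat\theta=J\tilde\theta.$$
Then
$$\hat\theta-\theta=-PC^{-1}\theta-J(I+S)^{-1}\theta+\xi,$$
where $\xi$ is a centered Gaussian vector with covariance at most $J(I+S)^{-1}J^\top$. Lemma B.5 implies $\Sigma_q(I+S)^{-1}\Sigma_q\preceq3\Sigma_q/T$, so
$$J(I+S)^{-1}J^\top\preceq\frac{3s^2}TP\Sigma_qP\preceq3\kappa^2P.$$
We bound the three terms in turn.

- By Lemma B.4(iii), $\rho(PC^{-1}\theta)\le\sqrt2\,\kappa W(P)$.
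- The vector $y=J(I+S)^{-1}\theta$ satisfies $yy^\top\preceq3\kappa^2P$. By Lemma B.1(a), $\rho(y)\le\sqrt{6\pi}\,\kappa W(P)$.
- Monotonicity of $W$ gives $\mathbb E\rho(\xi)\le2\sqrt3\,\kappa W(P)$.

Their sum is below $10\kappa W(P)$. This proves (9), so the gap is at most $100\kappa$.

**The example.** Let $\theta$ consist of $N=64n^5$ blocks $\theta_i\in\mathbb R^D$, where $D$ is a sufficiently large multiple of $64$. Put $T=ND^2/32$ and $\eta=(ND)^{-1/2}$.

As before, each coordinate has a probe context, and the probes have total mass $1/2$. The remaining mass is uniform on decision contexts $(\chi,\varepsilon)$, where $\chi:[N]\to[n]$ and $\varepsilon\in\{\pm1\}^{ND}$. In such a context, action $a$ has mean reward $\eta X_a(\theta)$, where
$$X_a(y)=\sum_{i:\chi(i)=a}\langle\varepsilon_i,y_i\rangle.$$
The corresponding features have norm at most one.

**Adaptive policies.** With expectations over $(\chi,\varepsilon)$, we have $\mathbb E\sum_aX_a(y)^2=\|y\|^2$. Hence
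$$\rho(y)\le\eta\,\mathbb E\max_a|X_a(y)|\le\eta\|y\|.\tag{10}$$

Call $y$ *flat* if $\|y\|\le1$ and $\|y_i\|^2\le3/n^2$ for every $i$. Let $\lambda^2=n\log(2n)$. For flat $y$, each $u_i=\lambda^2\|y_i\|^2/2$ is below $1.2$, so $e^{u_i}-1\le2u_i$. Therefore
$$\mathbb Ee^{\pm\lambda X_a(y)}\le\prod_i\Big(1+\frac{e^{u_i}-1}n\Big)\le e^{\lambda^2/n}.$$
The exponential-moment bound for a maximum of $2n$ variables gives
$$\rho(y)\le2\eta\sqrt{\log(2n)/n}\qquad\text{for flat }y.\tag{11}$$

The policy first samples each probe $D/64$ times, which uses $T/2$ rounds. Let $z_i\sim N(\theta_i,64I/D)$ be the vector of sample means in block $i$. Then $\|z_i\|^2-64$ is an unbiased estimate of $\|\theta_i\|^2$ with variance $O(1/D)$. For large $D$, Chebyshev's inequality shows that all $N$ estimates are within $1/n^2$ with probability at least $1-1/n$.

Select the $n^2$ blocks with the largest estimates. One of them has $\|\theta_i\|^2\le1/n^2$. On the event above, the unselected part of $\theta$ is therefore flat.

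Next, sample each selected coordinate $n^3D$ times, which uses the other $T/2$ rounds. Estimate these coordinates by their new sample means, and all others by zero. The expected squared error on the selected blocks is $1/n$. By (10) and (11), the greedy recommendation satisfies
$$R_1^{\rm ad}(T)\le\eta\Big(\frac1{\sqrt n}+2\sqrt{\frac{\log(2n)}n}+\frac1n\Big).\tag{12}$$

**History-free policies.** Choose a block $i^*$ uniformly. Fill it with entries $\varsigma_j/\sqrt D$, where the $\varsigma_j$ are independent uniform signs, and set all other blocks to zero. In each decision context, one action has mean $\eta\langle\varepsilon,\theta\rangle$ and the others have mean zero.

Reveal $i^*$ at recommendation time, and put $\bar\theta=\mathbb E[\theta\mid\mathcal F,i^*]$. With $\varepsilon$ uniform and independent of everything else, the Bayes regret is at least
$$\frac\eta2\Big(\mathbb E\langle\varepsilon,\theta\rangle_+-\mathbb E\langle\varepsilon,\bar\theta\rangle_+\Big)\ge\frac\eta4\Big(\frac1{\sqrt3}-\sqrt{\mathbb E\|\bar\theta\|^2}\Big).$$
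Here we used that a Rademacher sum of variance one has fourth moment at most $3$, and hence mean absolute value at least $1/\sqrt3$.

Let $T_{ij}$ be the expected number of visits to probe $(i,j)$. It does not depend on $\theta$. Condition on $i^*=i$ and on the signs other than $\varsigma_j$. The mutual information between $\varsigma_j$ and $\mathcal F$ is at most the average divergence from the parameter whose coordinate $(i,j)$ is set to zero. By the chain rule, this is at most $(T_{ij}+\eta^2T)/(2D)$.

By Pinsker's inequality, the expected squared posterior mean of a uniform sign is at most twice this information. By Jensen's inequality, dropping the conditioning on the other signs can only reduce it. Hence
$$\mathbb E\|\bar\theta\|^2\le\frac1{ND}\sum_{i,j}\frac{T_{ij}+\eta^2T}{D}\le\frac{2T}{ND^2}=\frac1{16}.$$
It follows that $R_1^{\rm hf}(T)\ge\eta/13$. Together with (12), this gives a ratio of order at least $\sqrt{n/\log n}$. ∎
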